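# A Direct Proof of Németh's Theorem on H-Efficient Points

Claude

*Autonomous unpublished manuscript*

**Summary:** Németh proved that a Hausdorff locally convex space ordered by a closed pointed convex cone is quasi regular exactly when every nonempty lower bounded set has H-efficient points for every nonempty subset H of the cone that misses a neighbourhood of 0. We prove this theorem, with all its supplements, without series and without auxiliary results. A short additional argument removes the hypothesis of normality from its last supplement, and from the corresponding criterion for Pareto efficient points of complete lower bounded sets.

**AMS Subject Classification:** Primary: 90C29; Secondary: 46A40

**Key words:** Regular cones, normal cones, H-efficient points, Pareto efficient points.

## 0. Introduction

In [7] Németh studied H-efficiency, a form of approximate minimality in which the tolerance is a subset $H$ of the positive cone. The notion was later used in vector variational principles (see e.g. [8]). His main result, Theorem 8.1 of [7], which has its origin in [5] and [6], characterizes quasi regular spaces by the existence of H-efficient points in lower bounded sets.

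The only proof we know is Németh's. It translates each side of the equivalence into a statement on order bounded partial sums of series ([7, Proposition 5.1 and Lemma 7.2]) and then compares the two statements. We show that both translations can be omitted. If a set has no H-efficient point, one can descend in it indefinitely by steps $x_{n+1}\le x_n-h_n$, and inserting the points $x_n-h_n$ between the $x_n$ produces a chain that is not Cauchy. Conversely, a chain that is not Cauchy already contains the required counterexample.

Section 1 fixes the terms. Section 2 records, for completeness, the algebraic companion of the theorem; there we only condense Németh's argument. Section 3 contains the proof of the main theorem and depends on Section 1 alone. Sections 4 and 5 show that normality is superfluous in Theorems 8.1 and 9.1 of [7], which answers the questions left open in Remarks 8.2 (b) and 9.6 of that paper.

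The descent, the extraction of a sequence from a chain and the use of full neighbourhoods are taken from [7]. The existence half of Section 5 is due to Borwein [1]. The later work closest to Sections 4 and 5 appears to be that of Ha [2], [3] on cones ensuring efficient points in bounded sets. We have not had access to the full texts of these two papers, and we make no claim of priority over them for those sections.

## 1. Terms and Notation

Let $Y$ be a real vector space and $K\subset Y$ a convex cone with $K\cap(-K)=\{0\}$. We write $x\le y$ for $y-x\in K$. Bounds always refer to this order.

Let $\emptyset\ne H\subset K\setminus\{0\}$. A point $x$ of a set $M$ is *H-efficient* if there are no $y\in M$ and $h\in H$ with $y\le x-h$. For $H=\{\varepsilon\}$ one speaks of *ε-efficient* points, and for $H=K\setminus\{0\}$ of *efficient* points. Thus, if a nonempty set $M$ has no H-efficient point, we can choose successively $x_n\in M$ and $h_n\in H$ with

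$$x_{n+1}\le x_n-h_n,\qquad n=1,2,\dots \tag{1.1}$$

We call $(Y,K)$ an *ordered locally convex space* (o.l.c.s.) if $Y$ carries a Hausdorff locally convex topology in which $K$ is closed. A set $U$ is *full* if $x\le z\le y$ and $x,y\in U$ imply $z\in U$. The space is *normal* if 0 has a base of full neighbourhoods.

A *chain* is a nonempty totally ordered set, regarded as a net directed downward (a "decreasing net" in [7]). So a chain $C$ is Cauchy if for each neighbourhood $U$ of 0 there is $c\in C$ such that $x-y\in U$ for all $x,y\in C$ with $x,y\le c$. The space is *quasi regular* if all its lower bounded chains are Cauchy, and *regular* if they all converge.

We call $H$ *admissible* if $\emptyset\neq H\subset K$ and $Y\setminus H$ is a neighbourhood of 0. *Denumerable* means at most countable (but see Remark 3.2 (b)).

## 2. The Semi Archimedean Case

No topology is needed here. The space $(Y,K)$ is *semi Archimedean* if $y=0$ whenever there is a $z$ with $0\le ty\le z$ for all $t>0$.

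**Theorem 2.1** ([7, Theorem 6.1]): *The conditions below are equivalent.*

- (a) *$(Y,K)$ is semi Archimedean.*
- (b) *If $H_0\subset K\setminus\{0\}$ is finite and $\emptyset\ne H\subset\operatorname{co}H_0+K$, then each nonempty lower bounded set has an H-efficient point.*
- (c) *For each $\varepsilon\in K\setminus\{0\}$, each nonempty lower bounded set has an ε-efficient point.*

**Proof:** (a) ⇒ (b). Let $H_0$ have $m$ elements, and suppose that (1.1) holds in a set with lower bound $b$. Each $h_n$ dominates $e/m$ for some $e\in H_0$, and one such $e$ serves for infinitely many $n$. Since $h_1+\dots+h_n\le x_1-b$ for all $n$, we get $0\le te\le x_1-b$ for all $t>0$. This contradicts (a).

(b) ⇒ (c). Take $H=H_0=\{\varepsilon\}$.

(c) ⇒ (a). If $\varepsilon\ne0$ and $0\le t\varepsilon\le z$ for all $t>0$, then $\{-n\varepsilon\mid n\ge1\}$ has the lower bound $-z$ and no ε-efficient point. ■

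## 3. Quasi Regularity and H-Efficient Points

**Theorem 3.1** ([7, Theorem 8.1]): *For an o.l.c.s. $(Y,K)$ the conditions below are equivalent.*

- (a) *$(Y,K)$ is quasi regular.*
- (b) *Each nonempty lower bounded set has an H-efficient point for each admissible $H$.*
- (c) *Each nonempty denumerable lower bounded set has an H-efficient point for each denumerable admissible $H$.*

*For complete $K$ they are also equivalent to regularity. For normal $(Y,K)$ they are also equivalent to:*

- (c′) *Each nonempty denumerable complete lower bounded set has an H-efficient point for each denumerable admissible $H$.*

**Proof:** (a) ⇒ (b). Suppose that a nonempty set with lower bound $b$ has no H-efficient point, where $H$ is admissible. By (1.1),

$$x_1\ \ge\ x_1-h_1\ \ge\ x_2\ \ge\ x_2-h_2\ \ge\ \cdots\ \ge\ b .$$

Below each point of the chain $\{x_n,\ x_n-h_n\mid n\ge 1\}$ lies a pair $x_n,\ x_n-h_n$ whose difference is outside the neighbourhood $Y\setminus H$. So this lower bounded chain is not Cauchy.

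The implications (b) ⇒ (c) ⇒ (c′) are trivial.

(c) ⇒ (a). Let $C$ be a lower bounded chain that is not Cauchy. There is a neighbourhood $U$ of 0 such that each $x\in C$ has some $y\le x$ in $C$ with $x-y\notin U$. (Otherwise, for every $U$, some section $\{y\in C\mid y\le x\}$ would have all its differences in $U-U$, and $C$ would be Cauchy.) Hence $C$ contains points

$$x_1\ge x_2\ge\cdots\qquad\text{with}\qquad h_n:=x_n-x_{n+1}\notin U. \tag{3.1}$$

The set $H=\{h_n\mid n\ge1\}$ is admissible. No point of $M=\{x_n\mid n\ge1\}$ is H-efficient, because $x_{n+1}=x_n-h_n$. So (c) fails.

If the space is normal, shrink $U$ to a full neighbourhood. For $m<n$ we have $0\le h_m\le x_m-x_n$, and therefore $x_m-x_n\notin U$. Every Cauchy filter on $M$ then contains a singleton, so $M$ is complete and (c′) fails as well.

Finally, a chain with lower bound $b$ lies in $b+K$. If $K$ is complete, such a chain is Cauchy exactly when it converges. ■

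**Remarks 3.2:** (a) The inserted points are what replaces the summation criteria of [7]. Without normality, (1.1) does not by itself keep $x_n-x_{n+1}$ away from 0, whereas the step from $x_n$ to $x_n-h_n$ belongs to $H$ by construction.

(b) The theorem remains true if "denumerable" is read as "countably infinite", since the sets $M$ and $H$ obtained from (3.1) are infinite. The $x_n$ decrease strictly. If a value $h$ occurred infinitely often among the $h_n$, we would have $h\le(x_1-b)/k$ for all $k\ge1$, where $b$ is a lower bound of $C$. As $K$ is closed, this would force $h=0\in U$.

## 4. Removal of the Normality Hypothesis

Normality served only to keep the points of $M$ uniformly apart. In a general space we can achieve this by discarding some of the steps $h_n$. The following lemma is a quantitative relative of the classical fact that a series whose finite subsums form a precompact set is unconditionally Cauchy (see Robertson [9]).

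**Lemma 4.1:** *Let $p$ be a seminorm on $Y$ and let $p(h_n)\ge3$ for all $n$. There are indices $n_1<n_2<\cdots$ such that the points $s_0=0$, $s_k=h_{n_1}+\dots+h_{n_k}$ satisfy $p(s_l-s_k)\ge1$ whenever $k<l$.*

**Proof:** By a ball we mean a set $\{y\mid p(y-z)<1\}$ with $z\in Y$.

Suppose that some ball $B$ contains $h_n$ for infinitely many $n$, and take these indices. Since $B$ has diameter at most 2, we have $p\ge1$ on $B$. Since $B$ is convex, it contains $(s_l-s_k)/(l-k)$. Hence $p(s_l-s_k)\ge l-k\ge1$.

Otherwise each ball contains $h_n$ for only finitely many $n$. Put $n_1=1$. Given $n_1,\dots,n_k$, choose $n_{k+1}>n_k$ so that $h_{n_{k+1}}$ lies in none of the balls with centres $s_j-s_k$, $0\le j\le k$. Then $p(s_{k+1}-s_j)\ge1$ for all these $j$. ■

**Theorem 4.2:** *In every o.l.c.s., normal or not, condition* (c′) *of Theorem 3.1 is equivalent to quasi regularity.*

**Proof:** Quasi regularity implies (c′) by Theorem 3.1. If the space is not quasi regular, take $U$, $x_n$ and $h_n$ as in (3.1), and a lower bound $b$ of the $x_n$. Choose a continuous seminorm $p$ with $\{p<3\}\subset U$, so that $p(h_n)\ge 3$. With $n_k$ and $s_k$ from Lemma 4.1, put $y_k=x_1-s_k$ for $k\ge1$. All the $h_n$ are in $K$, so

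$$y_k\ \ge\ x_1-(h_1+h_2+\dots+h_{n_k})\ =\ x_{n_k+1}\ \ge\ b .$$

Thus $M=\{y_k\mid k\ge1\}$ is lower bounded. It is complete, because its points are at mutual $p$-distance at least 1. Since $y_{k+1}=y_k-h_{n_{k+1}}$, it has no H-efficient point for the admissible set $H=\{h_n\mid n\ge1\}$. So (c′) fails. ■

## 5. Pareto Efficient Points

**Theorem 5.1:** *For an o.l.c.s. $(Y,K)$, normal or not, the conditions below are equivalent.*

- (a) *$(Y,K)$ is quasi regular.*
- (b) *Each nonempty complete lower bounded set has an efficient point.*
- (c) *Each nonempty denumerable complete lower bounded set has an efficient point.*

*For complete $K$ one may write "regular" in* (a) *and "closed" instead of "complete" in* (b) *and* (c).

**Proof:** (a) ⇒ (b). We use the maximality argument of [1]. Let $M$ be nonempty, complete and lower bounded. By Zorn's lemma it contains a maximal chain $C$. This chain is Cauchy, so it converges to some $z\in M$. Since $K$ is closed, $z\le c$ for all $c\in C$. If $y\in M$ and $y\le z$, then $C\cup\{y\}$ is a chain. Hence $y\in C$, so $z\le y$ and $y=z$. Thus $z$ is efficient.

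(b) ⇒ (c) is trivial.

(c) ⇒ (a). An efficient point is H-efficient for every admissible $H$, so Theorem 4.2 applies.

If $K$ is complete, then (a) is equivalent to regularity by Theorem 3.1, and a subset of a translate of $K$ is complete exactly when it is closed. ■

**Remark 5.2:** Theorem 5.1 contains both Theorem 9.1 of [7], which assumes normality, and Theorem 9.4 of [7], which assumes that $Y$ is a Banach space. In [7] the Banach case requires a separate construction, modelled on Krasnosel'skiĭ's proof in [4] that regular cones in Banach spaces are normal. That construction is not needed here.

## References

[1] BORWEIN, J. M.: On the existence of Pareto efficient points. *Math. Oper. Res.*, **8** (1983) 64–73.

[2] HA, T. X. D.: On the existence of efficient points in locally convex spaces. *J. Global Optim.*, **4** (1994) 265–278.

[3] HA, T. X. D.: A note on a class of cones ensuring the existence of efficient points in bounded complete sets. *Optimization*, **31** (1994) 141–152.

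[4] KRASNOSEL'SKIĬ, M. A.: Positive Solutions of Operator Equations. Fizmatgiz, Moscow, 1962 (Russian).

[5] NÉMETH, A. B.: Near to minimality in ordered vector spaces. *Mathematica (Cluj)*, **23** (46) (1981) 239–243.

[6] NÉMETH, A. B.: Summation criteria for regular cones with applications. Babeş-Bolyai Univ., Faculty of Math., Research Seminars, Preprint Nr. 4 (1981) 99–124.

[7] NÉMETH, A. B.: Between Pareto efficiency and Pareto ε-efficiency. *Optimization*, **20** (1989) 615–637.

[8] QIU, J.-H.: A partial order principle and vector variational principle for ε-efficient solutions in the sense of Németh. arXiv:1611.03301 (2016).

[9] ROBERTSON, A. P.: On unconditional convergence in topological vector spaces. *Proc. Roy. Soc. Edinburgh Sect. A*, **68** (1969) 145–157.
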